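# Optimal Propensity Scoring in One Pass without Choosing a Regularizer

Claude

*Autonomous unpublished manuscript*

## Abstract

Each regularizer used in mean matching corresponds to a link function for the propensity score. We give a single one-pass estimator, running in near-linear time, that adapts to every continuous monotone link. It needs only one of the propensity score and the outcome regression to be a monotone function of a bounded linear index. Its error bound depends on neither the dimension nor the covariate distribution. If learning parity with noise is hard, then for piecewise smooth links with power-type breakpoints no polynomial-time estimator has a better exponent, even when it is told the link. The optimal rates are $n^{-1/2}$ for the entropy link, $n^{-1/3}$ for the $L_2$ link, and $n^{-1/4}$ when either is capped.

## 1 Introduction

Suppose that a new service was shown mostly to frequent visitors of a web site, and that we want to know how the other visitors would have responded. We have treated observations $(x_t,y_t)$ with $x_t\sim p$, and control covariates $x'_t\sim q$, for $t=1,\dots,n$. The quantity of interest is
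$$\Psi=\mathbf E_q[f(x)]=\mathbf E_p[\beta(x)y],\qquad f(x)=\mathbf E[y\mid x],\qquad \beta=\frac{dq}{dp}.$$
Subtracting the mean control response gives the treatment effect on the controls.

Agarwal, Li and Smola [1] gave linear-time algorithms that estimate $\beta$ by logistic regression (LR), kernel mean matching (KMM) and maximum entropy mean matching (MEMM). They showed that KMM and MEMM solve the same problem with different regularizers. Their guarantees concern optimization error, which leaves two questions about $\Psi$. How much accuracy does linear time cost, and which regularizer should be used?

A regularizer determines a monotone link $\rho$, and its weights have the form $\rho(\langle\theta,x\rangle)$. We answer both questions in the models that these links define. Our contributions are the following.

1. We give a one-pass algorithm with no link, regularizer or learning rate. Its weights balance the covariates within every stratum of the weights. For all convex Lipschitz regularizers at once, they cost at most $\tilde O(n^{-1/2})$ more than the true weights (Theorem 6).
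2. If either $\beta$ or $f$ has a link $\rho$, the resulting estimate has error $\tilde O(\varepsilon_n(\rho))$, for an explicit modulus $\varepsilon_n$. The other function need only be bounded. The algorithm knows neither the link nor which function has it (Theorem 8).
3. For regular links, which include those in the table below, no polynomial-time estimator improves the exponent unless noisy parities can be learned (Theorem 12). Whenever the exponent is below $1/2$, unlimited computation does improve it (Theorem 13).

| Regularizer | Link, up to an affine change of $u$ | Optimal polynomial-time rate |
|---|---|---|
| Entropy (MEMM), also LR | $e^u$ | $n^{-1/2}$ |
| $L_2$ (KMM) | $u_+$ | $n^{-1/3}$ |
| $L_r$, $1<r<\infty$ | $u_+^{1/(r-1)}$ | $n^{-\min\{1/2,\,1/(2r-1)\}}$ |
| Entropy or $L_2$ with a cap | $\min(e^u,C)$ or $\min(u_+,C)$ | $n^{-1/4}$ |

Root-$n$ estimation with only one correct model is known for a given smooth link under sparsity [22, 24]. It is also known when $f$ lies in a given Donsker class, by minimizing the worst imbalance over that class [12]. This method and those of [11, 14] require optimization over the class, which can be intractable for nonlinear links. Unknown monotone links have been treated in fixed dimension [17], and calibration gives doubly robust inference from fits that converge fast enough [15]. In our dimension-free setting, efficient single-index learners [9, 13, 19] guarantee $L_2$ error $n^{-1/4}$ at best. Inserting such a fit into a weighting formula guarantees only that order for $\Psi$. We obtain $\tilde O(n^{-1/2})$ for every unknown $C^2$ link with positive derivative.

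The algorithm builds on defensive forecasting [23] with randomized rounding [6, 7]. That calibration and moment matching control an unknown monotone link is an idea from [9, 19]. Multicalibrated importance weights appear in [10], and the final estimate has the doubly robust form of [20]. The new steps are a coupled pair of forecasts on the square-root scale and a linearization valid for every link.

The lower bound uses the correlation of parities with nonsmooth activations, as in [8], and the double-run trick described in [5]. It restricts the estimator's running time, whereas structure-agnostic bounds [2] restrict its information.

## 2 Propensity Scoring with Unknown Links

The two samples are independent and iid, $n\ge4$, and $y\in[0,1]$. As in [1], features are explicit. We identify $x$ with its feature vector, which lies in the unit ball of $\mathbb R^D$, and write $\bar x=(1,x)$.

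**Assumption 1 (Overlap)** *We have $\beta\le C$ for a known constant $C\ge2$.*

**Links** Minimizing $\mathbf E_p\psi(w)$ under moment constraints, for a convex $\psi$, leads by duality to $w(x)=(\psi^*)'(b+\langle\theta,x\rangle)$. We absorb the intercept and the scale of $\theta$ into the link. A *link* is thus a continuous nondecreasing function $\rho:[-1,1]\to[0,C]$. A function *has link $\rho$* if it equals $\rho(\langle\theta,x\rangle)$, $p$-almost everywhere, for some $\|\theta\|\le1$.

For an interval $J=[a,b]\subseteq[-1,1]$ with $a<b$, let $e(J)$ be the largest distance on $J$ between $\rho$ and its chord over $J$. Let $o(J)=\sqrt{\rho(b)}-\sqrt{\rho(a)}$, and define
$$\varepsilon_n(\rho)=\max\Big\{n^{-1/2},\ \sup_J\frac{e(J)}{1+\sqrt n\,|J|\,o(J)}\Big\}.\tag{1}$$
The numerator measures how nonlinear the link is on $J$. The denominator discounts intervals whose endpoints the data can tell apart.

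**Regular Links** We call $\rho$ *regular* if it has finitely many breakpoints in $(-1,1)$, possibly none, with the following properties.

- On each component of $[-1,1]$ minus the breakpoints, $\rho$ is constant or is $C^2$ with $\rho'>0$.
- On each side of a breakpoint $t_0$, either $\rho$ is constant or $|\rho(t_0\pm u)-\rho(t_0)|=u^{\gamma_\pm}\lambda_\pm(u)$ for small $u\ge0$. Here $\gamma_\pm>0$, and $\lambda_\pm$ is positive and $C^2$ up to $u=0$. At least one side is nonconstant, and the smallest exponent present is the *order* $\gamma$.
- In the resulting expansion, which holds for some $\gamma'>\gamma$,
$$\rho(t_0+u)=\rho(t_0)+H(u)+O(|u|^{\gamma'}),\qquad H(u)=a_+u_+^\gamma-a_-(-u)_+^\gamma,\tag{2}$$
the function $H$ is not a polynomial. This excludes only $a_+=a_-$ with $\gamma$ an odd integer.

Give a breakpoint of order $\gamma$ the exponent
$$\frac{\gamma}{\gamma+2}\ \text{ if }\rho(t_0)=0,\qquad\qquad\frac{\gamma}{2\gamma+2}\ \text{ if }\rho(t_0)>0.$$
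Let $\alpha(\rho)$ be the minimum of $1/2$ and these exponents. The table lists $n^{-\alpha(\rho)}$ when the breakpoints lie inside the range of the index.

**Lemma 2** *For a regular link, $\varepsilon_n(\rho)=O(n^{-\alpha(\rho)})$. For any Lipschitz link, $\varepsilon_n(\rho)=O(n^{-1/4})$.*

**Proof** Let $i=\rho(b)-\rho(a)$, so that $e(J)\le i\le2\sqrt{\rho(b)}\,o(J)$. For a Lipschitz link, the ratio in (1) is therefore $O(\min\{|J|,1/(\sqrt n|J|)\})=O(n^{-1/4})$.

For a regular link, let $r$ be the larger of $|J|$ and the distance from $J$ to the breakpoints, with $r=2$ if there are none. We claim that $e(J)=O(i|J|/r)$. This is clear if $r=|J|$. Otherwise regularity gives $|\rho''|=O(\rho'/r)$ on $J$, and $e(J)\le|J|\int_J|\rho''|$. The ratio is thus
$$O\Big(\min\Big\{i,\ \frac{\sqrt{\rho(b)}}{r\sqrt n}\Big\}\Big).$$
If $r$ exceeds a small constant, this is $O(n^{-1/2})$. Otherwise $J$ lies within $2r$ of a breakpoint of some order $\gamma$, so $i=O(r^\gamma)$. Moreover $\rho(b)=O(r^\gamma)$ if $\rho$ vanishes at that breakpoint, and $\rho(b)\le C$ in any case. Maximizing over $r$ gives the stated exponents. ■

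## 3 An Online Algorithm for Balanced Scores

In this section and the next, implied constants depend only on $C$.

### 3.1 Strata and Rounding

Let $N=2^L$ satisfy $\sqrt n\le N<2\sqrt n$. Put $\delta=\sqrt C/(N-1)=\Theta(n^{-1/2})$ and $\mathcal V=\{0,\delta,\dots,\sqrt C\}$. Each observation will receive two scores $v,s\in\mathcal V$, which forecast $\sqrt{\beta(x)}$ and $\sqrt{f(x)}$.

Halving $\mathcal V$ repeatedly gives a tree of dyadic strata $I$. Define
$$\Phi(x,v)=\big(\mathbf 1[v\in I]\,\bar x\big)_I,\qquad\Gamma(x,v,s)=\Big(\frac{\Phi(x,v)}{v+\delta},\ \Phi(x,s)\Big).$$
Each score lies in $L+1$ strata, so
$$(v+\delta)\|\Gamma(x,v,s)\|\le B,\qquad B^2:=2(L+1)(1+4C)=O(\log n).\tag{3}$$
For $A:\mathcal V\to\mathbb R^{1+D}$, let $\|A\|_{\rm var}=\|A(0)\|+\sum_{v>0}\|A(v)-A(v-\delta)\|$.

**Lemma 3** *For every $A$ there is a vector $\vartheta_A$ with $\langle\vartheta_A,\Phi(x,v)\rangle=\langle A(v),\bar x\rangle$ for all $x,v$, and $\|\vartheta_A\|\le B\|A\|_{\rm var}$.*

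**Proof** Write $A$ as a sum of its initial value and its increments, each multiplied by the indicator of a set $\{v\ge v_0\}$. Each such set is a disjoint union of at most $L+1$ strata. Apply the triangle inequality. ■

Given $F:\mathcal V\to\mathbb R$, define a distribution $\mathrm{Round}(F)$ on $\mathcal V$ as follows. If $F(0)\le0$, take the point $0$. Otherwise, if $F(\sqrt C)\ge0$, take the point $\sqrt C$. In the remaining case, bisection finds neighbors with $F(a)>0\ge F(a+\delta)$. Take the distribution on these two points under which $F$ has mean zero.

**Lemma 4** *If $(v+\delta)|F(v)|\le M$ on $\mathcal V$ and $v\sim\mathrm{Round}(F)$, then $\mathbf E[(m-v^2)F(v)]\le2\delta M$ for every $m\in[0,C]$.*

**Proof** In the first two cases the product is nonpositive. In the third, $\mathbf EF=0$ allows us to replace $m$ by $(a+\delta)^2$. The expectation is then at most $\delta(2a+\delta)F(a)$. ■

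### 3.2 The Algorithm

The algorithm keeps an imbalance vector $U$ and a residual vector $S$. To *score* a point $x$, let
$$\nu_v=\mathrm{Round}\big(s\mapsto\langle S,\Gamma(x,s,v)\rangle\big),\qquad F(v)=\mathbf E_{s\sim\nu_v}\langle U,\Gamma(x,v,s)\rangle.$$
Draw $v\sim\mathrm{Round}(F)$ and then $s\sim\nu_v$. Note that the order of $v$ and $s$ differs in the two inner products.

> Initialize $U=S=0$
>
> **for** $t=1$ **to** $n$ **do**
>
> &emsp;Score $x_t$ and $x'_t$ independently, obtaining $(v_t,s_t)$ and $(v'_t,s'_t)$
>
> &emsp;Set $w_t=v_t^2$, $w'_t=(v'_t)^2$, $g_t=s_t^2$ and $g'_t=(s'_t)^2$
>
> &emsp;Update $U\leftarrow U+\Gamma(x'_t,v'_t,s'_t)-w_t\,\Gamma(x_t,v_t,s_t)$
>
> &emsp;Update $S\leftarrow S+(y_t-g_t)\,\Gamma(x_t,s_t,v_t)$
>
> **end for**
>
> Return $\hat\Psi=\frac1n\sum_t\big[g'_t+w_t(y_t-g_t)\big]$

The nested bisections evaluate $O(\log^2n)$ inner products, each involving $O(\log n)$ strata. The algorithm therefore uses $O(nD\log^3n)$ arithmetic operations and stores $O(D\sqrt n)$ numbers.

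Write $U_t,S_t$ for the state after step $t$, and $\mathbf E_t$ for expectation given the first $t-1$ steps. Both points are scored by the same rule, and that rule does not see $y_t$. Hence, for every bounded $G$ determined by the past,
$$\begin{aligned}\mathbf E_t[G(x'_t,v'_t,s'_t)]&=\mathbf E_t[\beta(x_t)G(x_t,v_t,s_t)],\\ \mathbf E_t[y_tG(x_t,v_t,s_t)]&=\mathbf E_t[f(x_t)G(x_t,v_t,s_t)].\end{aligned}\tag{4}$$

### 3.3 Balance

A single update can have norm of order $\sqrt n$. The next lemma shows that the state nevertheless stays small.

**Lemma 5** *Both $\mathbf E\|U_n\|$ and $\mathbf E\|S_n\|$ are $O(B^3\sqrt n)$.*

**Proof** By (4), (3) and Lemma 4, applied conditionally on $x_t$,
$$\mathbf E_t\langle U_{t-1},U_t-U_{t-1}\rangle=\mathbf E_t\big[(\beta(x_t)-v_t^2)F(v_t)\big]\le2\delta B\|U_{t-1}\|.$$
By (3) we also have $\|U_t-U_{t-1}\|^2\le2B^2(Z_t+C)$, where $Z_t=(v'_t+\delta)^{-2}$.

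Take $A(v)=((v+\delta)^{-1},0)$, which has $\|A\|_{\rm var}\le2/\delta$. Then
$$\sum_tZ_t=\sum_t\frac{v_t^2}{(v_t+\delta)^2}+\langle(\vartheta_A,0),U_n\rangle\le n+\frac{2B}{\delta}\|U_n\|.$$
Let $M^2=\max_{t\le n}\mathbf E\|U_t\|^2$. Expanding the squares and summing gives
$$M^2\le4n\delta BM+2B^2\big(n+Cn+2BM/\delta\big).$$
Since $\delta=\Theta(n^{-1/2})$, it follows that $M=O(B^3\sqrt n)$.

The same inequalities hold for $S$, with $Z_t=y_t(s_t+\delta)^{-2}$. There Lemma 4 is applied to $s_t$, conditionally on $(x_t,v_t)$, with $m=f(x_t)$. ■

The following theorem needs no model for $\beta$ or $f$. Part (a) is a first-moment, finite-sample form of the balancing property of propensity scores [21].

**Theorem 6** *Under Assumption 1:*

*(a) With the supremum taken over all intervals $I\subseteq[0,C]$,*
$$\mathbf E\sup_I\Big\|\frac1n\sum_t\big(w_t\mathbf 1[w_t\in I]\,\bar x_t-\mathbf 1[w'_t\in I]\,\bar x'_t\big)\Big\|=O\Big(\frac{\log^2n}{\sqrt n}\Big).$$

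*(b) For every convex $1$-Lipschitz function $\psi$ on $[0,C]$,*
$$\mathbf E\,\frac1n\sum_t\psi(w_t)\le\mathbf E_p\psi(\beta)+O\Big(\frac{\log^2n}{\sqrt n}\Big).$$

**Proof** For (a), pair $U_n$ with $(\vartheta_A,0)$, where $A(v)=(v+\delta)\mathbf 1[v^2\in I]\,a$ and $a$ is a unit vector. All these functions have $\|A\|_{\rm var}=O(1)$, so the supremum is $O(B\|U_n\|/n)$.

For (b), let $\psi'$ be a subgradient bounded by one, and take $A(v)=((v+\delta)\psi'(v^2),0)$. Again $\|A\|_{\rm var}=O(1)$. Convexity and (4) give
$$\mathbf E\sum_t[\psi(w_t)-\psi(\beta(x_t))]\le\mathbf E\sum_t\psi'(w_t)(w_t-\beta(x_t))=-\mathbf E\langle(\vartheta_A,0),U_n\rangle.$$
Lemma 5 completes both parts. ■

Entropy is covered with one more logarithm, by applying (b) to a rescaling of $(w+1/n)\log(w+1/n)$.

## 4 Adaptation to the Link

Fix a link $\rho$ and write $\varepsilon=\varepsilon_n(\rho)$. For $v\in[0,\sqrt C]$, let $h(v)$ be the smallest $u$ with $\sqrt{\rho(u)}\ge v$, or $1$ if there is none. Then $h$ is nondecreasing, and
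$$\big(v-\sqrt{\rho(u)}\big)\big(h(v)-u\big)\ge0\quad\text{for all }u\in[-1,1].\tag{5}$$
We need a substitute for the tangent of $\rho$ at $h(v)$ whose slope varies slowly with $v$.

**Lemma 7** *There are numbers $K=O(1)$ and $\Lambda=\Theta(\varepsilon\sqrt n\log n)$, and a $\Lambda$-Lipschitz function $c$ on $[0,\sqrt C]$ with $|c|=O(\Lambda)$, such that for all $u$ and $v$,*
$$\big|\rho(u)-\rho(h(v))-c(v)(u-h(v))\big|\le K\varepsilon+\Lambda\,|u-h(v)|\,\big|\sqrt{\rho(u)}-v\big|.\tag{6}$$

**Proof** Let $\mathrm{sl}(J)$ be the slope of the chord over $J$. For $J\subseteq J'$ we have $|\mathrm{sl}(J)-\mathrm{sl}(J')|\le2e(J')/|J|$. Join $J$ to $J'$ by $l$ enlargements, each doubling the length except possibly the last. Applying this bound and (1) at each step gives
$$|\mathrm{sl}(J)-\mathrm{sl}(J')|\le\frac{4\varepsilon}{|J|}+4l\varepsilon\sqrt n\,o(J').$$
Here $l\le2+\log_2(1/|J|)\le2+\log_2\sqrt n+1/(\sqrt n|J|)$, and $o(J')\le\sqrt C$. With $K=4+4\sqrt C$ and $\Lambda=16\varepsilon\sqrt n(2+\log_2\sqrt n)$, we obtain
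$$|\mathrm{sl}(J)-\mathrm{sl}(J')|\le\frac{K\varepsilon}{|J|}+\frac\Lambda4\,o(J').\tag{7}$$

Define
$$d(J,v)=\max_{u\in J}\big|\sqrt{\rho(u)}-v\big|,\qquad r(J,v)=\frac{K\varepsilon}{|J|}+\Lambda\,d(J,v).$$
The convex hull $J'$ of any two intervals $J_1,J_2$ has $o(J')\le2d(J_1,v)+2d(J_2,v)$. Two applications of (7) therefore give
$$|\mathrm{sl}(J_1)-\mathrm{sl}(J_2)|\le r(J_1,v)+r(J_2,v).$$

As in McShane's extension formula [18], set $c(v)=\inf_J\{\mathrm{sl}(J)+r(J,v)\}$. The last display shows that $|c(v)-\mathrm{sl}(J)|\le r(J,v)$ for every $J$. As an infimum of $\Lambda$-Lipschitz functions, $c$ is $\Lambda$-Lipschitz. Taking $J=[-1,1]$ bounds $|c|$.

Finally, for $u\ne h(v)$, let $J$ have endpoints $u$ and $h(v)$. Monotonicity gives $d(J,v)=|\sqrt{\rho(u)}-v|$. Multiplying $|c(v)-\mathrm{sl}(J)|\le r(J,v)$ by $|J|$ proves (6). ■

We can now prove the main result.

**Theorem 8** *Suppose that Assumption 1 holds and that at least one of $\beta$ and $f$ has link $\rho$. Then*
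$$\mathbf E|\hat\Psi-\Psi|=O\big(\varepsilon_n(\rho)\log^3n\big),$$
*with a constant that depends only on $C$.*

**Proof** Let $m(x)=\rho(\langle\theta,x\rangle)$ be the function that has the link, and define
$$\tilde m(x,v)=\rho(h(v))+c(v)\big(\langle\theta,x\rangle-h(v)\big).$$
Then $v^2-\tilde m(x,v)=\langle A_1(v),\bar x\rangle$, where
$$A_1(v)=\big(v^2-\rho(h(v))+c(v)h(v),\ -c(v)\theta\big).$$
The functions $h$ and $\rho\circ h$ are bounded and monotone, so Lemma 7 gives $\|A_1\|_{\rm var}=O(\Lambda)$. We also use $A_0(v)=(h(v),-\theta)$, which has $\|A_0\|_{\rm var}\le4$. Write $u_t=\langle\theta,x_t\rangle$ and $m_t=m(x_t)$.

*Case $m=\beta$.* By (4) and Lemma 5,
$$\mathbf E\sum_t\frac{(v_t^2-m_t)(h(v_t)-u_t)}{v_t+\delta}=-\mathbf E\langle(\vartheta_{A_0},0),U_n\rangle=O(B^4\sqrt n).$$
Every summand is nonnegative by (5). For $v,a\ge0$ we have $|v^2-a^2|/(v+\delta)\ge|v-a|-\delta$. This is immediate for $a\ge\delta$, and follows from $|v-a|\le v+\delta$ otherwise. Hence
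$$\mathbf E\sum_t|v_t-\sqrt{m_t}|\,|h(v_t)-u_t|=O(B^4\sqrt n).$$
Inequality (6) now gives
$$\mathbf E\,\frac1n\sum_t|m_t-\tilde m(x_t,v_t)|\le K\varepsilon+O(\Lambda B^4/\sqrt n)=O(\varepsilon\log^3n).\tag{8}$$

Decompose the estimate as
$$n\hat\Psi=\sum_t\big[g'_t+m_t(y_t-g_t)\big]+\sum_t\big(\tilde m(x_t,v_t)-m_t\big)(y_t-g_t)+\langle(0,\vartheta_{A_1}),S_n\rangle.$$
The terms of the first sum are bounded and, by (4), have conditional mean $\Psi$. That sum therefore differs from $n\Psi$ by $O(\sqrt n)$ in expected absolute value. The second sum is controlled by (8). By Lemmas 3 and 5, the last term has expected absolute value $O(\Lambda B^4\sqrt n)=O(n\varepsilon\log^3n)$.

*Case $m=f$.* Pairing $(\vartheta_{A_0},0)$ with $S_n$ in place of $U_n$ proves (8) with $s_t$ in place of $v_t$. Put $R(x,s)=\tilde m(x,s)-m(x)$. Then
$$n\hat\Psi=\sum_t\big[m(x'_t)+w_t(y_t-m_t)\big]+\sum_t\big[R(x'_t,s'_t)-w_tR(x_t,s_t)\big]+\langle(0,\vartheta_{A_1}),U_n\rangle.$$
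The first sum and the last term are bounded as before. By (4) and Assumption 1, the middle sum has expected absolute value at most $2C\,\mathbf E\sum_t|R(x_t,s_t)|=O(n\varepsilon\log^3n)$. ■

## 5 Limits of Polynomial-Time Estimation

### 5.1 Noisy Parities

We use the standard decision form of learning parity with noise [3].

**Assumption 9 (LPN)** *Let $\sigma$ be uniform on $\{0,1\}^k$. Consider iid pairs $(a,\ell)$, with $a$ uniform on $\{\pm1\}^k$, $\ell\in\{\pm1\}$ and $\mathbf E[\ell\mid a]=\frac12\prod_ia_i^{\sigma_i}$. Every family of polynomial-size circuits distinguishes these from uniform pairs with advantage $k^{-\omega(1)}$.*

For $z\in\{\pm1\}^{k\times2}$, with columns indexed by $0$ and $1$, put
$$T_\sigma(z)=\sum_iz_{i,\sigma_i},\qquad\chi_\sigma(z)=\prod_iz_{i,\sigma_i}.$$
For uniform $z$, the joint law of $(T_\sigma,\chi_\sigma)$ does not depend on $\sigma$, and we write $(T,\chi)$. We first show that every breakpoint correlates with the parity.

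**Lemma 10** *Let $H$ be as in (2). For all large $k$ there is a shift $|\kappa|\le3k$ with $|\mathbf E[\chi H(T-\kappa)]|=\Omega(1/k)$.*

**Proof** Let $W:\mathbb R\to[0,1]$ be smooth, equal to one on $[-2,2]$ and zero outside $[-3,3]$. We have $\chi e^{\mathrm i\pi T/2}=\mathrm i^k$ identically. Substituting $u=T-\kappa$ therefore gives
$$\int\mathbf E[\chi H(T-\kappa)]\,e^{\mathrm i\pi\kappa/2}\,W(\kappa/k)\,d\kappa=\mathrm i^k\int H(u)\,e^{-\mathrm i\pi u/2}\,W_k(u)\,du,$$
where $W_k(u)=\mathbf E\,W((T-u)/k)$. It suffices to show that the integral on the right has a nonzero limit.

The function $W_k$ equals one on $[-k,k]$ and vanishes outside $[-4k,4k]$. Its $j$th derivative is $O((1+|u|)^{-j})$, uniformly in $k$. Split $H=HW+H(1-W)$, and integrate the second part by parts more than $\gamma+1$ times. Dominated convergence shows that the limit exists.

The cutoffs $e^{-\lambda|u|}$ obey the same derivative bounds on $|u|\ge2$, so they give the same limit as $\lambda\downarrow0$. With these cutoffs we have two gamma integrals, and the limit is a positive multiple of
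$$a_+e^{-\mathrm i\pi(\gamma+1)/2}-a_-e^{\mathrm i\pi(\gamma+1)/2}.$$
This vanishes only if $a_+=a_-$ and $\gamma$ is an odd integer, which regularity excludes. ■

In our construction one of the two samples consists of noisy parities. The other also depends on the secrets, so we must control what it reveals.

Let $\sigma_1,\dots,\sigma_b$ be independent uniform secrets. A *challenge sample* consists of $n$ iid triples $(j,z,\ell)$, with $j\in\{1,\dots,b\}$ and $z$ uniform. The sign $\ell$ has conditional mean $0$ in world 0, and $\chi_{\sigma_j}(z)/2$ in world 1.

A *side sample* consists of $n$ further iid items, with the same law in both worlds. An item falls in each block $j$ with probability $\nu$, and then reveals $j$ and a value drawn from $Q_{\sigma_j}$. Otherwise it is blank.

**Lemma 11** *Let $n$ and $b$ be polynomial in $k$. Suppose that for some law $Q$,*
$$\mathbf E_Q(dQ_\sigma/dQ)^2\le1+\mu\ \text{ for all }\sigma,\qquad n\nu\mu=O(1).$$
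*Suppose also that polynomial-size circuits can sample $Q$, and $Q_\sigma$ given $\sigma$, with exponentially small error. Under Assumption 9, no polynomial-size circuit family that sees both samples distinguishes the worlds with advantage $1/3$ for infinitely many $k$.*

**Proof** An LPN pair $(a,\ell)$ yields a challenge pair as follows. Draw the $z_{i,0}$ uniformly, set $z_{i,1}=a_iz_{i,0}$, and multiply $\ell$ by $\prod_iz_{i,0}$. This map also sends uniform pairs to uniform pairs.

Suppose that a distinguisher exists. Choose a block $j_*$ uniformly. Give the earlier blocks parity labels and the later blocks uniform labels. Let $Y$ consist of $j_*$, the other secrets, the side sample, all challenge block indices, and the challenge entries outside block $j_*$. Put $\sigma=\sigma_{j_*}$. Let $\Delta(Y,\sigma)$ be the difference in acceptance probability between parity labels and uniform labels in block $j_*$. Telescoping over $j_*$ gives $|\mathbf E\Delta|\ge1/(3b)$.

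Let $\mathbf E_0$ refer to the law in which the side values in block $j_*$ are drawn from $Q$. Under this law, $Y$ is independent of $\sigma$. The number $N_*$ of these values is binomial, so the likelihood ratio of the true law of $(Y,\sigma)$ to this one has second moment at most
$$\mathbf E(1+\mu)^{N_*}=(1+\nu\mu)^n=O(1).$$
The Cauchy–Schwarz inequality gives $\mathbf E_0\Delta^2=\Omega(b^{-2})$.

Given samples that are either LPN or uniform, draw $Y$ from the modified law. Run the distinguisher four times with this $Y$. Fill block $j_*$ with two fresh batches of the given samples, obtaining bits $X_1,X_2$, and with two fresh uniform batches, obtaining $X'_1,X'_2$. The product $(X_1-X'_1)(X_2-X'_2)$ has mean $\mathbf E_0\Delta^2$ for LPN samples and mean zero for uniform samples. This yields an inverse-polynomial advantage, contradicting Assumption 9. ■

### 5.2 A Matching Lower Bound

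**Theorem 12** *Suppose that Assumption 9 holds, and let $\rho$ be regular. Consider either of the following models, subject to Assumption 1:*

*(a) $\beta$ has link $\rho$, where $\rho(-1)<1<\rho(1)$;*

*(b) $f$ has link $\rho$, where $\rho(-1)<\rho(1)<1$.*

*For every $\xi>0$, every polynomial-time estimator has worst-case expected absolute error at least $n^{-\alpha(\rho)-\xi}$ for all large $n$. This holds with $D\le n$, even if the estimator knows the model, $\rho$ and $p$.*

**Proof** Both models contain the problem of estimating a Bernoulli mean. In (a), take $p=q$ to be a point mass at which the link equals one. In (b), take two points with different values of $f$ and vary their masses under $q$. This settles the case $\alpha=\alpha(\rho)=1/2$.

Otherwise, let $t_0$ be a breakpoint that attains $\alpha$, and let $\gamma$ be its order. For a small constant $\zeta>0$, put
$$k=\lceil n^\zeta\rceil,\qquad b=\lceil n^{2\alpha/\gamma}\rceil,\qquad\eta=k^{-2}b^{-1/2}.$$
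Take $\kappa$ from Lemma 10 and fix $\tau\in(|t_0|,1)$ close to one. Let $\mathbf 1_\sigma$ be the $k\times2$ array with ones at the positions $(i,\sigma_i)$ and zeros elsewhere. In dimension $D=1+2kb$, define
$$x(j,z)=\frac{t_0-\eta\kappa}{\tau}\,e_0+\frac1k\,e_j\otimes z,\qquad\theta=\tau e_0+k\eta\sum_{j=1}^be_j\otimes\mathbf 1_{\sigma_j}.$$
For large $n$ we have $D\le n$, $\|x(j,z)\|\le1$ and $\|\theta\|^2=\tau^2+1/k\le1$. Perturbing $\kappa$ by a sufficiently small inverse power of $n$ preserves Lemma 10 and makes the coordinates of $x(j,z)$ rational with $O(\log n)$ bits.

The value of $\rho(\langle\theta,x(j,z)\rangle)$ is $m_{\sigma_j}(z)$, where
$$m_\sigma(z)=\rho\big(t_0+\eta(T_\sigma(z)-\kappa)\big).$$
The argument lies within $b^{-1/2}$ of $t_0$. The mean $\bar m$, the variance of $m_\sigma$, and $G=\mathbf E[\chi_\sigma m_\sigma]$ do not depend on $\sigma$. If $\zeta$ is small enough, then (2) and Lemma 10 give
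$$|G|\ge\Omega(\eta^\gamma/k)-O(b^{-\gamma'/2})\ge n^{-\alpha-\xi/2}.\tag{9}$$
In particular $\bar m>0$. We also have
$$\operatorname{Var}(m_\sigma)/\bar m=O(b/n).\tag{10}$$
Indeed, if $\rho(t_0)=0$, the left side is at most $\max m_\sigma=O(b^{-\gamma/2})$, and $b^{1+\gamma/2}\ge n$. If $\rho(t_0)>0$, it is $O(b^{-\gamma})$, and $b^{1+\gamma}\ge n$.

*Model (a).* Let $p$ spread a small constant mass $p_0$ uniformly over the points $x(j,z)$. Put the remaining mass on two fixed rational multiples of $e_0$ at which the link is below and above one, in proportions that make $\mathbf E_p\rho(\langle\theta,x\rangle)=1$. Then $p$ does not depend on the secrets. Set $dq=\rho(\langle\theta,x\rangle)\,dp$.

Treated observations in the blocks are challenge triples, with $y=(1+\ell)/2$. At the two other points, set $y=0$. The controls form a side sample with $\nu=p_0\bar m/b$. The law $Q_\sigma$ has density $m_\sigma/\bar m$ relative to the uniform law $Q$, so $\mu=\operatorname{Var}(m_\sigma)/\bar m^2$. The value of $\Psi$ is $p_0\bar m/2$ in world 0 and $p_0\bar m/2+p_0G/4$ in world 1.

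*Model (b).* Let $p$ be uniform on the points $x(j,z)$, and let $y$ be Bernoulli with mean $m_{\sigma_j}(z)$. The treated observations form a side sample with $\nu=1/b$. Under $Q$, let $z$ be uniform and $y$ an independent Bernoulli variable with mean $\bar m$. Then $\mu=\operatorname{Var}(m_\sigma)/(\bar m(1-\bar m))$.

Produce a control from a challenge triple by multiplying the first row of $z$ by $\ell$. This multiplies $\chi_{\sigma_j}(z)$ by $\ell$, so $\beta=1$ in world 0 and $\beta=1+\chi_{\sigma_j}/2$ in world 1. The values of $\Psi$ are $\bar m$ and $\bar m+G/2$.

In both models, (10) gives $n\nu\mu=O(1)$. The side laws can be sampled efficiently, since they are determined by the $k+1$ values of $m_\sigma$, which a circuit can store to $n$ bits. Suppose that an estimator had error below $n^{-\alpha-\xi}$ for infinitely many $n$. By (9) and Markov's inequality, comparing its output with the midpoint of the two values of $\Psi$ would identify the world with probability tending to one. This contradicts Lemma 11. ■

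### 5.3 Unlimited Computation

The restriction on running time in Theorem 12 is essential. A regular link is Hölder with exponent $\min(1,\gamma)$, where $\gamma$ is the smallest order of a breakpoint. Half of that exponent exceeds $\alpha(\rho)$ whenever $\alpha(\rho)<1/2$.

**Theorem 13** *Let $\rho$ be a known link that is Hölder with exponent $\gamma\le1$. In each model of Theorem 12, some estimator has error $O(n^{-\gamma/2})$.*

**Proof** Let $\mathcal M$ be the class of functions $\rho(\langle\theta,\cdot\rangle)$ with $\|\theta\|\le1$. Linear interpolation at spacing $n^{-1/2}$ approximates $\rho$ within $O(n^{-\gamma/2})$, with Lipschitz constant $O(n^{(1-\gamma)/2})$. By the contraction inequality [16], composition with an $M$-Lipschitz function vanishing at zero multiplies a Rademacher average by at most $2M$. Hence, for any points $z_t$ in the unit ball and independent uniform signs $\omega_t$,
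$$\mathcal R:=\mathbf E\sup_{m\in\mathcal M}\Big|\sum_t\omega_tm(z_t)\Big|=O(n^{1-\gamma/2}).$$

In model (b), choose $w\in[0,C]^n$ to minimize $\sup_m|\sum_t(w_tm(x_t)-m(x'_t))|$, as in minimax balancing [12]. Return $\frac1n\sum_tw_ty_t$. Symmetrization and contraction show that the candidate $w_t=\beta(x_t)$ has expected imbalance $O(n^{1-\gamma/2})$. The weights ignore the outcomes, so the remaining error is $O(n^{-1/2})$.

In model (a), toss fair bits $a_t$. Let $z_t=x_t$ if $a_t=1$, and $z_t=x'_t$ otherwise. We choose $g_t\in\{0,1\}$ sequentially, using the minimax forecasting potential of [4]. With $r_i=a_i(y_i-g_i)$, define the convex function
$$P_t(r)=\mathbf E_\omega\sup_{m\in\mathcal M}\Big|\sum_{i<t}r_im(z_i)+r\,m(z_t)+\sum_{i>t}\omega_im(z_i)\Big|.$$
Set $g_t=1$ exactly when $P_t(1)\ge P_t(-1)$. Then $r_t(P_t(1)-P_t(-1))\le0$, so convexity gives $P_t(r_t)\le\frac12(P_t(1)+P_t(-1))$. The right side equals $P_{t-1}(r_{t-1})$, or $\mathcal R$ when $t=1$. Thus $|\sum_tr_t\beta(z_t)|\le\mathcal R$.

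Return
$$\frac2n\sum_t(1-a_t)g_t=\frac2n\sum_ta_t\beta(z_t)y_t+\frac2n\sum_t\big(1-a_t-a_t\beta(z_t)\big)g_t-\frac2n\sum_tr_t\beta(z_t).$$
The first term on the right is an average of bounded iid variables with mean $\Psi$. Given all the $z_t$, the second sum is a martingale with bounded increments, because $\Pr(a_t=1\mid z_t)=1/(1+\beta(z_t))$. The last term is $O(n^{-\gamma/2})$. ■

## 6 Conclusions

For regular links, and assuming LPN, one near-linear pass attains the best exponent available in polynomial time, and it does so without knowing the link. The links behind the methods of [1] are not equally difficult. The logistic and entropy link allows the rate $n^{-1/2}$, the KMM link $n^{-1/3}$, and their capped versions $n^{-1/4}$. With unlimited time, all of them allow $n^{-1/2}$.

The upper bound is unconditional and holds for every continuous monotone link. Optimality is proved only for regular links, and only up to factors $n^\xi$ with $\xi>0$ arbitrary. We have not proved a limit distribution or run experiments. The optimal polynomial-time rate for an arbitrary monotone link remains open.
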